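# A short proof of the Bahadur representation for a distributed modal regression estimator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give short, self-contained proofs of the convergence rates and the Bahadur representation stated by Ma and Xia (2025) for their Gaussian-kernel estimator in modal regression, with one rate corrected. The assumptions are theirs: iid data of fixed dimension, four moments of a nondegenerate design, an error density that is smooth near its mode, and an initial error at most of the order of a vanishing bandwidth. A single contraction argument replaces their coverings, tail splittings and exponential inequalities, and removes the logarithmic factors. The representation needs no empirical process theory and holds with one remainder term fewer. The corrected rate has an additional bias term, and a counterexample shows that this term cannot be omitted.

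**KEYWORDS** Modal regression; divide-and-conquer; Bahadur representation; contraction inequality

## 1. Introduction

Modal regression describes the most probable value of a response given the covariates. In the linear model, the coefficients are usually estimated by maximizing a kernel objective (Kemp & Santos Silva, 2012; Yao & Li, 2014). The maximizer has no closed form, which is a particular obstacle when the sample is spread over many machines.

Several distributed methods are available. Wang and Li (2021) worked with a surrogate objective, and Jin et al. (2023) averaged estimators computed on separate blocks. Following the treatment of quantile regression by Chen et al. (2019), Ma and Xia (2025) used a weighted least squares step from an initial estimator. This step coincides with the Gaussian EM update of Yao and Li (2014); see also Yamasaki and Tanaka (2019).

The theory of Ma and Xia consists of four convergence rates (their Proposition 2.1) and a Bahadur representation (their Proposition 2.2). Since the initial estimator depends on the data, two kernel sums must be controlled uniformly over a ball. Their proof, the only one we know, covers the ball with $O(n^{2p})$ small balls. For each sum in turn, it bounds the discretization error, truncates the summands, applies Hoeffding's inequality with a union bound, and estimates the tails.

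We use instead the fact that each summand depends on the parameter through one linear form. One derivative bound then serves both sums. Together with the contraction argument of Ledoux and Talagrand (1991), in the one-sided form of Meir and Zhang (2003), it controls their fluctuations. Its expectation alone gives the uniform control needed for the representation. We include the short proof of the contraction step and use no result of Ma and Xia.

The representation and three of the four rates are obtained as stated or in sharper form. The remaining rate is false as printed for very slowly decreasing bandwidths, and we prove a corrected version.

Section 2 describes the estimator and states the results, and Section 3 gives the counterexample. The proofs are in the Appendix.

## 2. Methodology

### 2.1. The linear-type estimator

Consider the model
$$Y_i=X_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,n,$$
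where $X_i\in\mathbb R^p$ with $p$ fixed, and the conditional density $f(u\mid X)$ of the error has its global maximum at $u=0$. Let $\phi$ be the standard normal density and $\phi_h(u)=h^{-1}\phi(u/h)$. Given an initial estimator $\widehat\beta^{(0)}$, the estimator of Ma and Xia is
$$\widehat\beta=\Big(\sum_{i=1}^n w_iX_iX_i^\top\Big)^{-1}\sum_{i=1}^n w_iX_iY_i,\qquad w_i=\phi_h\big(Y_i-X_i^\top\widehat\beta^{(0)}\big).$$
Both sums can be accumulated machine by machine, so the allocation of the data plays no part in the analysis.

Put $\widehat\theta=\widehat\beta^{(0)}-\beta_0$ and
$$A_n(\theta)=\frac1n\sum_{i=1}^nX_i\varepsilon_i\,\phi_h(\varepsilon_i-X_i^\top\theta),\qquad D_n(\theta)=\frac1n\sum_{i=1}^nX_iX_i^\top\phi_h(\varepsilon_i-X_i^\top\theta).$$
Write $A_{nh},D_{nh}$ for their values at $\widehat\theta$, and $A^*_{nh},D^*_{nh}$ for their values at $0$. Then
$$\widehat\beta-\beta_0=D_{nh}^{-1}A_{nh}.$$

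### 2.2. Theoretical analysis

Vectors carry the Euclidean norm and matrices the operator norm. We work under the conditions of Ma and Xia.

**(C1)** The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$.

**(C2)** On a fixed neighbourhood of zero, $f(\cdot\mid X)$ has three derivatives, bounded uniformly in $X$. Also $f'(0\mid X)=0$ and $h\to0$.

**(C3)** The matrix $D=E\{f(0\mid X)XX^\top\}$ is positive definite.

**(C4)** $E\|X\|^4<\infty$.

The initial estimator may depend on the sample in any way.

**Proposition 2.1.** *In the model of Section 2.1, let (C1)–(C4) hold, and let $\|\widehat\beta^{(0)}-\beta_0\|=O_p(\xi_n)$ with $\xi_n=O(h)$. Then*

$$\text{(i)}\quad \big\|A_{nh}-A^*_{nh}-D(\widehat\beta^{(0)}-\beta_0)\big\|=O_p\Big(\frac{\xi_n}{h\,n^{1/4}}+\xi_nh^2\Big);$$

$$\text{(ii)}\quad \|D_{nh}-D^*_{nh}\|=O_p\Big(\frac{\xi_n}{h^2n^{1/4}}+\xi_n^2+\xi_nh^2\Big);$$

$$\text{(iii)}\quad \|D^*_{nh}-D\|=O_p\Big(\frac1{\sqrt{nh}}+h^2\Big);$$

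$$\text{(iv)}\quad \|D_{nh}-D\|=O_p\Big(\frac{\xi_n}{h^2n^{1/4}}+\frac1{\sqrt{nh}}+h^2\Big).$$

**Remark 2.1.** Parts (i), (iii) and (iv) imply the corresponding statements of Ma and Xia. Their bounds have $(\log n/n)^{1/4}$ in place of $n^{-1/4}$, with the further terms $\xi_n^3+h^4$ in (i) and $\xi_n^2$ in (ii) and (iv). In full, their version of (ii) reads
$$\|D_{nh}-D^*_{nh}\|=O_p\Big(\frac{\xi_n}{h^2}\Big(\frac{\log n}{n}\Big)^{1/4}+\xi_n^2\Big).\tag{1}$$
Our (ii) implies (1) whenever $nh^{16}=O(\log n)$ or $h^2=O(\xi_n)$. This includes the usual bandwidth $h\asymp n^{-1/7}$ and every choice with $\xi_n=h$. Without some restriction, (1) is false, as Example 3.1 shows.

**Proposition 2.2.** *Under the assumptions of Proposition 2.1, $D_{nh}$ is invertible with probability tending to one, and*
$$\widehat\beta-\beta_0=D^{-1}A^*_{nh}+O_p\Big(\xi_n+h\Big(h^2\vee\frac1{\sqrt{nh}}\Big)^2\Big).$$

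**Remark 2.2.** The remainder of Ma and Xia contains the additional term $\xi_n^2h^{-2}(\log n/n)^{1/4}$, so Proposition 2.2 implies their representation. Their proof also needs $\|D_{nh}^{-1}\|=O_p(1)$. This does not follow from (iv), whose right-hand side fails to vanish at $\xi_n=h=n^{-1/4}$.

When $nh\to\infty$, we bound the inverse by discarding nonnegative summands, in the spirit of the small-ball method (Mendelson, 2015). The stated conditions also allow $nh$ to stay bounded. For that case we use Jacobi's determinantal formula for least squares (see Ben-Tal & Teboulle, 1990). A reader who assumes $nh\to\infty$ can omit that last part of the Appendix.

## 3. A counterexample

The term $\xi_nh^2$ in Proposition 2.1(ii) appears because smoothing a skewed density moves its mode.

**Example 3.1.** Let $X=(1,\zeta)^\top$, where $\zeta=\pm2$ with equal probabilities. Let $\varepsilon$ be independent of $X$, with density
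$$f(u)=(1+u)e^{-1-u},\qquad u>-1.$$
Its unique mode is zero, $f'''(0)=2/e$, and $D=e^{-1}\operatorname{diag}(1,4)$. Take
$$h=n^{-1/20},\qquad \xi_n=n^{-1/2},\qquad \widehat\beta^{(0)}=\beta_0+(\xi_n,0)^\top.$$
All the assumptions of Proposition 2.1 hold.

We use the function $G_0$ of the Appendix. Since $f(u)-f(-u)\sim 2u^3/(3e)$ as $u\to0$, formula (A4) and dominated convergence give $G_0'(0)\sim h^2/e$. By (A5) and Step 1 of the proof of Proposition 2.1, the $(1,1)$ entry of $D_{nh}-D^*_{nh}$ equals
$$\xi_nG_0'(0)+O(\xi_n^2)+O_p(\xi_nh^{-2}n^{-1/4})=e^{-1}n^{-3/5}\{1+o_p(1)\}.$$
The rate in (1) is $n^{-13/20}(\log n)^{1/4}+n^{-1}=o(n^{-3/5})$. Hence (1) fails, and the order $\xi_nh^2$ is attained.

## Appendix. Proofs

Put $W=1+\|X\|$, $r=L\xi_n$ and $\mathcal B=\{\theta:\|\theta\|\le r\}$. By taking the constant $L$ large, we can make $\limsup_nP(\widehat\theta\notin\mathcal B)$ as small as we wish. It therefore suffices to fix $L$ and prove each $O_p$ bound on the event $\widehat\theta\in\mathcal B$. Constants $C$ may depend on $L$ but not on $n$. We have $r\le Ch$ and may assume $h\le1$.

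A density whose derivative is uniformly bounded near zero has a uniformly bounded value at zero, since it integrates to one. As zero is the global mode,
$$f(u\mid X)\le f(0\mid X)\le C\qquad\text{for all }u.\tag{A1}$$

Let $\psi(s)$ be any entry of $X\varepsilon\,\phi_h(\varepsilon-s)$ or of $hXX^\top\phi_h(\varepsilon-s)$. Each entry of $A_n(\theta)$ or $hD_n(\theta)$ is thus an average of iid copies of some $\psi(X^\top\theta)$. With $v=(\varepsilon-s)/h$, the value $\psi(s)$ is $X_j(v+s/h)\phi(v)$ or $X_jX_l\phi(v)$, and in both cases $h\psi'(s)=v\psi(s)$. Hence
$$|\psi(s)|+h|\psi'(s)|\le CW^2e^{-|\varepsilon-s|/h}\qquad\text{for }|s|\le r\|X\|.\tag{A2}$$

The following lemma is the classical symmetrization and contraction argument, applied with a moment of order $4/3$.

**Lemma A.1.** *Let $(g_i,V_i)$ be iid, where $g_i$ is a random real function on $\mathcal B$ and $V_i$ is a random vector with $E\|V_i\|^{4/3}<\infty$. Suppose that $g_i(0)=0$ and $|g_i(\theta)-g_i(\theta')|\le|V_i^\top(\theta-\theta')|$ on $\mathcal B$. Then*
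$$E\sup_{\mathcal B}\Big|\frac1n\sum_{i=1}^n(g_i-Eg_i)\Big|\le4r\,n^{-1/4}\big(E\|V_1\|^{4/3}\big)^{3/4}.$$

**Proof.** Let $g_i'$ be independent copies of the $g_i$, and let $\sigma_i$ be independent uniform signs. By Jensen's inequality and symmetry,
$$E\sup\sum(g_i-Eg_i)\le E\sup\sum\sigma_i(g_i-g_i')\le2E\sup\sum\sigma_ig_i.$$
For bounded functions $F$ and $g$,
$$\sup(F+g)+\sup(F-g)=\sup_{\theta,\theta'}\big\{F(\theta)+F(\theta')+|g(\theta)-g(\theta')|\big\}.$$
Conditioning on everything but $\sigma_i$, we see that replacing $g_i(\theta)$ by $V_i^\top\theta$ cannot decrease the expected supremum. Making this replacement for $i=1,\dots,n$ gives
$$E\sup\sum\sigma_ig_i\le rE\Big\|\sum\sigma_iV_i\Big\|\le rE\Big(\sum\|V_i\|^2\Big)^{1/2}\le rE\Big(\sum\|V_i\|^{4/3}\Big)^{3/4}\le r\big(nE\|V_1\|^{4/3}\big)^{3/4}.$$
The same bounds hold for $-g_i$. Both one-sided suprema are nonnegative because $g_i(0)=0$, so their sum dominates the supremum of the absolute value. ∎

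**Proof of Proposition 2.1.**

*Step 1: fluctuations.* By (A2), Lemma A.1 applies to $g(\theta)=\psi(X^\top\theta)-\psi(0)$ with $V=Ch^{-1}W^2X$, and $E\|V\|^{4/3}\le Ch^{-4/3}EW^4$. Thus, uniformly on $\mathcal B$, both $A_n(\theta)-A_n(0)$ and $h\{D_n(\theta)-D_n(0)\}$ lie within $O_p(\xi_nh^{-1}n^{-1/4})$ of their means.

*Step 2: means.* Put $\rho(u)=f(u\mid X)-f(0\mid X)$. Taylor's formula near zero, and (A1) elsewhere, give
$$|\rho(u)|\le Cu^2,\qquad|\rho(u)-\rho(-u)|\le C|u|^3\qquad\text{for all }u.$$
For $k=0,1$, let $G_k(s)=\int u^k\rho(u)\phi_h(u-s)\,du$, which also depends on $X$. Then
$$EA_n(\theta)=D\theta+E\{XG_1(X^\top\theta)\},\qquad ED_n(\theta)=D+E\{XX^\top G_0(X^\top\theta)\}.$$
Differentiating the kernel and substituting $u=s+ht$, we obtain
$$|G_k^{(j)}(s)|\le Ch^{-j}\int|s+ht|^{k+2}|\phi^{(j)}(t)|\,dt\le Ch^{-j}(h+|s|)^{k+2},\qquad j=0,1,2.\tag{A3}$$
Since $\phi_h$ is even,
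$$G_1(0)=h^2G_0'(0)=\int_0^\infty u\{\rho(u)-\rho(-u)\}\phi_h(u)\,du=O(h^4),\tag{A4}$$
uniformly in $X$. It follows that, for all $s$,
$$|G_1(s)-G_1(0)|\le C(h^2|s|+|s|^3),\qquad|G_0(s)-G_0(0)-sG_0'(0)|\le Cs^2.\tag{A5}$$
Indeed, for $|s|\le h$ we use Taylor's formula and (A3), and for $|s|>h$ we bound each term separately by (A3) and (A4).

Now set $s=X^\top\theta$ and use (C4) and $r\le Ch$. Uniformly on $\mathcal B$,
$$E\{A_n(\theta)-A_n(0)\}=D\theta+O(rh^2),\qquad E\{D_n(\theta)-D_n(0)\}=O(rh^2+r^2).$$
Combining these bounds with Step 1 and evaluating at $\theta=\widehat\theta$ proves (i) and (ii).

*Step 3: the values at zero.* By (A1) and (A2), $E\psi(0)^2\le Ch\,EW^4$. So $A^*_{nh}$ and $hD^*_{nh}$ lie within $O_p(\sqrt{h/n})$ of their means. Since $G_0(0)=O(h^2)$ and $G_1(0)=O(h^4)$, this proves (iii), together with
$$\|A^*_{nh}\|=O_p\big(\sqrt{h/n}+h^4\big).\tag{A6}$$
Adding (ii) and (iii) gives (iv), because $\xi_n=O(h)$. ∎

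**Proof of Proposition 2.2.** For $b>0$, put $K(b)=\sup_{|s|\le r\|X\|}e^{-|\varepsilon-s|/b}$. Its integral in $\varepsilon$ over the real line is $2(b+r\|X\|)$, so (A1) gives
$$E\{K(b)\mid X\}\le C(b+r\|X\|).\tag{A7}$$
By (A2), $\sup_{\mathcal B}|\psi(X^\top\theta)-\psi(0)|\le Crh^{-1}W^3K(h)$, and by (A7) the mean of this bound is at most $Cr\,EW^4$. Markov's inequality yields
$$\|A_{nh}-A^*_{nh}\|+h\|D_{nh}-D^*_{nh}\|=O_p(\xi_n).\tag{A8}$$

By (C3), we can fix $M$ such that $D_M=E\{f(0\mid X)XX^\top I(\|X\|\le M)\}$ is positive definite. The matrix
$$H(b)=\frac1{2nb}\sum_{i=1}^nX_iX_i^\top I(\|X_i\|\le M,\ |\varepsilon_i|\le b)$$
has mean $D_M+O(b^2)$, and its entries have variance at most $C/(nb)$. By Chebyshev's inequality, there are constants $c,b_0>0$ such that
$$P\{\lambda_{\min}(H(b))<c\}\le C/(nb)\qquad\text{for }0<b\le b_0.\tag{A9}$$
Taking $b=b_0$ shows that the $X_i$ span $\mathbb R^p$ with probability tending to one. On that event $D_{nh}$ is invertible, as all the weights are positive.

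An $O_p$ bound holds if every subsequence has a further subsequence along which it holds. We may therefore assume that $nh$ either tends to infinity or is bounded.

*Case 1: $nh\to\infty$.* Keeping only the summands that occur in $H(h)$ gives $D_{nh}\succeq2\phi(1+Mr/h)H(h)$. Hence $\|D_{nh}^{-1}\|=O_p(1)$ by (A9). Let $a_n=h^2\vee(nh)^{-1/2}$, which tends to zero. By (A6), (A8) and Proposition 2.1(iii),
$$
\begin{aligned}
\widehat\beta-\beta_0-D^{-1}A^*_{nh}&=D_{nh}^{-1}\big\{A_{nh}-A^*_{nh}-(D_{nh}-D)D^{-1}A^*_{nh}\big\}\\
&=O_p\big(\xi_n+(\xi_n/h+a_n)\,ha_n\big)=O_p(\xi_n+ha_n^2),
\end{aligned}
$$
as required.

*Case 2: $nh\le\kappa$ for a constant $\kappa$.* The claimed remainder rate is at least $1/n$, while $\widehat\theta$ and $A^*_{nh}$ are both $O_p(1/n)$. It suffices to show that $z=n(\widehat\beta-\widehat\beta^{(0)})$ is $O_p(1)$.

The vector $z$ is the least squares fit of $t_i=n(\varepsilon_i-X_i^\top\widehat\theta)$ on $X_i$, with weights $e^{-t_i^2/(2n^2h^2)}$. Let $K_i$ be the value of $K(1/n)$ at the $i$th observation. By (A7) and $r\le C/n$,
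$$e^{-|t_i|}\le K_i,\qquad E(K_i\mid X_i)\le CW_i/n.\tag{A10}$$

For a set $S$ of $p$ indices, let $d_S$ be the determinant with rows $X_i^\top$, $i\in S$. Let $d_{S,j}$ be this determinant with column $j$ replaced by $(t_i)_{i\in S}$, and put $T_S=\sum_{i\in S}t_i^2$. Choose $S_*$ to minimize $T_S$ subject to $d_S\ne0$. By (A9) with $b=R/n$, outside an event of probability at most $C/R$ some $S$ has $d_S\neq0$ and $\max_{i\in S}|t_i|\le R+CM$. Hence $T_{S_*}=O_p(1)$.

Cramer's rule and the Cauchy–Binet identity give Jacobi's formula
$$z_j=\frac{\sum_Se^{-T_S/(2n^2h^2)}\,d_Sd_{S,j}}{\sum_Se^{-T_S/(2n^2h^2)}\,d_S^2}.$$
Keep only $S_*$ in the denominator. Every nonzero term of the numerator has $T_S\ge T_{S_*}$, and Hadamard's inequality gives $|d_Sd_{S,j}|\le\prod_{i\in S}W_i^2(1+|t_i|)$. Since $(1+|t|)e^{-t^2/(2\kappa^2)}\le Ce^{-|t|}$, we obtain
$$|z_j|\le d_{S_*}^{-2}\sum_Se^{-(T_S-T_{S_*})/(2\kappa^2)}|d_Sd_{S,j}|\le C\,d_{S_*}^{-2}\,e^{T_{S_*}/(2\kappa^2)}\Big(\sum_{i=1}^nW_i^2K_i\Big)^p.$$
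The last sum is $O_p(1)$ by (A10), so it remains to bound $d_{S_*}^{-1}$.

If $T_{S_*}\le R^2$, then $\prod_{i\in S_*}K_i\ge e^{-pR}$. Markov's inequality, independence and (A10) therefore give
$$
\begin{aligned}
P\big(\widehat\theta\in\mathcal B,\ T_{S_*}\le R^2,\ |d_{S_*}|<\eta\big)&\le e^{pR}\,E\sum_SI(0<|d_S|<\eta)\prod_{i\in S}K_i\\
&\le Ce^{pR}\,E\big\{W_1\cdots W_p\,I(0<|d_{\{1,\dots,p\}}|<\eta)\big\}.
\end{aligned}
$$
The last expression does not depend on $n$, and it tends to zero as $\eta\downarrow0$ by dominated convergence. Thus $d_{S_*}^{-1}=O_p(1)$, and so $z=O_p(1)$. ∎
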